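# A uniform norm bound for regularization in Orlicz spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization in an Orlicz space produces a scalar function composed with a linear combination of the measurement functions. The penalty controls this estimate only in an integral sense, and it is natural to ask how large it can be at a point. We answer this question when the observations are local averages against B-splines with arbitrary knots. In a reflexive Orlicz space with a smooth, strictly convex Young function, every minimizer is bounded by a constant times the largest observation. The constant is independent of the knots, of the regularization parameter and of the loss function, which need not be convex. For exact interpolation in $\mathcal L^2$ this is de Boor's conjecture, proved by Shadrin. An example shows that, for other local averages, such a bound can hold for interpolation and fail for regularization. We also show that the orthogonal projector onto the span of *any subset* of the B-splines is bounded in the uniform norm, and that ridge, lasso and sign-constrained spline fits are Lipschitz maps in that norm, with constants which depend only on the order of the splines.

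## 1 Introduction

A standard way to learn a function from noisy values $y_j$ of linear functionals $L_j(f)=(f,g_j):=\int fg_j$ is to minimize

$$E(f):=\sum_{j\in\mathbb Z_m}Q_j(L_j(f))+H(\|f\|). \tag{1.1}$$

Here $\mathbb Z_m=\{0,\dots,m-1\}$, the loss $Q_j$ measures the discrepancy from $y_j$, and $H:\mathbb R_+\to\mathbb R_+$ is strictly increasing. Micchelli and Pontil [15] studied this problem in Banach spaces. For an Orlicz norm they found that a minimizer has the form

$$f=\lambda\,\phi\Big(\sum_{j\in\mathbb Z_m}c_jg_j\Big), \tag{1.2}$$

where $\phi$ is determined by the space. Among the observations which motivate their work are local averages of $f$.

The representation (1.2) says nothing about the size of $f$. An integral norm hardly notices a tall spike on a short interval, so the penalty gives little protection where the observations cluster. We therefore ask: *is the estimate bounded in terms of the data, wherever the averages are taken and whatever loss is used?*

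We study this question for the averages

$$L_j(f)=\int_{\mathbb R} f(x)M_j(x)\,dx,\quad j\in\mathbb Z_m, \tag{1.3}$$

where the $M_j$ are the B-splines of order $k\ge2$ and integral one on an arbitrary knot sequence. For $k=2$ these are triangular windows. We require only that $Q_j:\mathbb R\to[0,\infty]$ be nonincreasing on $(-\infty,y_j]$ and nondecreasing on $[y_j,\infty)$, and we call such a loss *admissible*. The square, hinge, quantile, $\epsilon$-insensitive and truncated losses, with any nonnegative weights, are admissible. So is the constraint $L_j(f)=y_j$. Our main result is that every minimizer satisfies

$$|f(x)|\le C\max_{j\in\mathbb Z_m}\gamma^{|i-j|}|y_j|,\quad x\in\operatorname{supp}M_i, \tag{1.4}$$

where $C$ and $\gamma<1$ depend only on $k$ and on the Orlicz space.

Representer theorems in Banach spaces have been developed much further since [15], see [20, 21], but the work closest to (1.4) belongs to spline theory. For exact interpolation in $\mathcal L^2$, the bound says that the orthogonal projector onto splines is bounded on $\mathcal L^\infty$ independently of the knots. This was conjectured by de Boor [2] and proved by Shadrin [19], and a shorter proof is due to von Golitschek [9]. Passenbrunner and Shadrin [17] strengthened it to a pointwise bound by the maximal function. There are versions for biinfinite and periodic knots [6, 16] and for Chebyshevian and other perturbed splines [11, 12], and the size of the constant is studied in [8]. Lebair and Shen [13] apply Shadrin's theorem to spline fits with a sign constraint on the highest derivative.

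A loss function raises a different difficulty. Even in $\mathcal L^2$, the square loss adds an arbitrary nonnegative diagonal to the Gram matrix. The $\epsilon$-insensitive loss selects a subset of the B-splines, whose span is in general not the spline space of any knot sequence. To our knowledge, no bound independent of the knots was available in either case. We shall see that such a bound does not follow from stability of interpolation together with total positivity. Our proof does not use Shadrin's theorem.

In section 2 we reduce the problem to a sign condition on the coefficients in (1.2) and prove a first estimate, in which the weights grow instead of decaying. In section 3 we obtain decay for alternating data on an arbitrary subset of the B-splines. Finally, in section 4 we prove (1.4), derive its consequences in $\mathcal L^2$ and present the counterexample.

## 2 Regularization and a sign condition

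Let $\omega:[0,\infty)\to[0,\infty)$ vanish at zero and have a derivative which is an increasing homeomorphism of $[0,\infty)$. The Orlicz space $\mathcal L_\omega$ consists of the measurable functions on $\mathbb R$ for which

$$\|f\|:=\inf\Big\{\lambda>0:\int\omega(|f|/\lambda)\le1\Big\}$$

is finite. Let $\phi$ be the odd extension of $(\omega')^{-1}$. We assume that, for some $K\ge2$,

$$\phi(2a)\le K\phi(a),\qquad \phi^{-1}(2a)\le K\phi^{-1}(a),\qquad a\ge0. \tag{2.5}$$

This is equivalent to reflexivity of $\mathcal L_\omega$, see [18]. It holds for $\mathcal L^p$, $1<p<\infty$. We set $\Phi(a):=\int_0^a\phi$ and $\Psi(a):=a\phi(a)$, so that $\Psi/(2K)\le\Phi\le\Psi$. Unless indicated otherwise, *constants depend only on $k$ and $K$*.

Let $t_0\le\dots\le t_{m+k-1}$ be knots with $t_j<t_{j+k}$. We write $I_j:=[t_j,t_{j+k}]$ for the support of $M_j$, and put $h_j:=|I_j|/k$ and $N_j:=h_jM_j$. The standard facts about B-splines which we use can be found in [5]. In particular, $N_j\ge0$ and $\sum_jN_j\le1$. By a theorem of de Boor [3], there are a constant $D$, depending only on $k$, and functions $\psi_j$ such that

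$$\operatorname{supp}\psi_j\subseteq I_j,\qquad \|\psi_j\|_\infty\le D,\qquad L_i(\psi_j)=\delta_{ij}. \tag{2.6}$$

For $c\in\mathbb R^m$ we define

$$s_c:=\sum_{j\in\mathbb Z_m}c_jN_j,\qquad T_j(c):=L_j(\phi(s_c)),$$

and we put $c_j=0$ for $j\notin\mathbb Z_m$. We call $T_j(c)$ the *moment* belonging to $N_j$. Note that

$$|\phi(s_c)|\le\max_{|l-j|<k}\phi(|c_l|)\quad\text{a.e. on } I_j. \tag{2.7}$$

The function $c\mapsto\int\Phi(s_c)$ is continuously differentiable, strictly convex and of superlinear growth, and its partial derivatives are $h_jT_j(c)$. Consequently, *if $F\subseteq\mathbb Z_m$ and the coefficients outside $F$ are fixed, then the map from $(c_j:j\in F)$ to $(T_j(c):j\in F)$ is a homeomorphism of $\mathbb R^F$.* We shall use this freely to define $c$ by its moments on $F$ and its coefficients outside $F$.

A minimizer of (1.1) is always understood to satisfy $E(f)<\infty$. The first assertion below is the representation (1.2) of [15]. The second is all that we need to know about the loss.

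**Lemma 1.** *If the losses are admissible, $f\ne0$ minimizes (1.1) over $\mathcal L_\omega$ and $\lambda=\|f\|$, then $f=\lambda\phi(s_c)$ for some $c\in\mathbb R^m$, and*

$$c_j\,(L_j(f)-y_j)\le0,\quad j\in\mathbb Z_m. \tag{2.8}$$

*Proof.* Choose $c$ with $T_j(c)=L_j(f)/\lambda$ for all $j$, and let $w=\phi(s_c)$. By convexity,

$$\omega(|f|/\lambda)\ge\omega(|w|)+s_c\,(f/\lambda-w), \tag{2.9}$$

with strict inequality where $f\ne\lambda w$. The last term has integral zero, and the left side has integral at most one. If $f\neq\lambda w$, then $\int\omega(|w|)<1$. Since $w$ is bounded and compactly supported, this gives $\|\lambda w\|<\lambda$ and $E(\lambda w)<E(f)$. Hence $f=\lambda w$.

Suppose that (2.8) fails at $j$, and let $w_u=w-u\operatorname{sign}(c_j)\psi_j$. For small $u>0$, passing from $f$ to $\lambda w_u$ moves the $j$-th average towards $y_j$ and leaves the others unchanged. The derivative of $\int\omega(|w_u|)$ at $u=0$ is $-h_j|c_j|<0$. So the norm decreases and no loss increases, which is a contradiction. □

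Condition (2.8) bounds $\operatorname{sign}(c_j)T_j(c)$ from above only. Our task is to control $c$ by this one-sided information. We begin with an energy estimate. The device of testing against a truncated expansion is familiar from the work of Douglas, Dupont and Wahlbin [7].

**Lemma 2.** *There is a constant $\Lambda\ge1$ such that, for all $c\in\mathbb R^m$ and $i\in\mathbb Z_m$,*

$$\Psi(c_i)\le\max_{j\in\mathbb Z_m}\Lambda^{1+|i-j|}\,c_jT_j(c). \tag{2.10}$$

*Proof.* We may assume that $c_i\ne0$. Let $0<\delta<1/3$. We form a chain of indices starting at $i$. From an index $j$ we step to some $j'$ with $j<j'<j+k$ and $|c_{j'}|\ge\delta|c_j|$, for as long as this is possible. We do the same to the left of $i$. Let $\Gamma$ be the set of all indices visited, let $a$ and $b$ be its least and greatest elements, and set

$$\sigma:=\sum_{j=a}^bc_jN_j,\qquad \mathcal E:=\sum_{j\in\Gamma}h_j\Psi(c_j)>0.$$

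Since the chain cannot be prolonged, almost everywhere on $[t_a,t_{b+k}]$ we have

$$|s_c-\sigma|\le\rho:=\delta\max\{|c_a|\mathbf 1_{I_a},\,|c_b|\mathbf 1_{I_b}\}.$$

Where $|\sigma|\ge2\rho$, this gives $\phi(s_c)\sigma\ge\Psi(\sigma)/K$. Elsewhere, both $|\phi(s_c)\sigma|$ and $\Psi(\sigma)$ are at most $\Psi(3\rho)$. Therefore

$$\phi(s_c)\sigma\ge\Psi(\sigma)/K-2\Psi(3\rho),\qquad\text{and}\qquad\int\Psi(3\rho)\le6k\delta\,\mathcal E.$$

By (2.6), for $j\in\Gamma$ the mean of $|\sigma|$ over $I_j$ is at least $|c_j|/(kD)$. Almost every point lies in at most $k$ of the intervals $I_j$, so Jensen's inequality yields

$$\int\Psi(\sigma)\ge\sum_{j\in\Gamma}h_j\Phi\big(c_j/(kD)\big).$$

By (2.5), the right side is at least a positive constant times $\mathcal E$. Hence we can fix constants $\delta$ and $\kappa>0$ for which

$$\sum_{j=a}^bh_jc_jT_j(c)=\int\phi(s_c)\sigma\ge\kappa\,\mathcal E. \tag{2.11}$$

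Choose $\Lambda>2k/\kappa$ so large that $\Psi(u)\le\Lambda\Psi(\delta u)$ for all $u$. An index $j\in[a,b]\setminus\Gamma$ lies between two consecutive elements $j',j''$ of $\Gamma$. For $j\in\Gamma$ we put $j'=j''=j$. In both cases $I_j\subseteq I_{j'}\cup I_{j''}$, and each of $j',j''$ is reached from $i$ in at most $|i-j|$ steps. If (2.10) were false, we would have

$$h_jc_jT_j(c)\le\Lambda^{-1}\big(h_{j'}\Psi(c_{j'})+h_{j''}\Psi(c_{j''})\big),\quad a\le j\le b.$$

The sum of the right sides is at most $2k\mathcal E/\Lambda$, which contradicts (2.11). □

**Corollary 1.** *Let $W$ be a set of at most $n$ consecutive indices. Suppose that $c_jT_j(c)=0$ for $j\notin W$ and that $\min\{\phi(|c_j|),|T_j(c)|\}\le r$ for $j\in W$. Then $\phi(|c_i|)\le C_nr$ for every $i$ within distance $k$ of $W$, where $C_n$ depends only on $n$, $k$ and $K$.*

*Proof.* Let $A$ be the largest of these $|c_i|$. By (2.7), $|T_j(c)|\le\phi(A)$ for $j\in W$. Lemma 2 gives

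$$A\phi(A)\le\Lambda^{n+k}\max\{Ar,\ \phi^{-1}(r)\phi(A)\},$$

and the result follows from (2.5). □

## 3 Learning from any subset of the averages: alternation

Let $F\subseteq\mathbb Z_m$ be nonempty. We define the signs

$$\epsilon_i=\epsilon_i(F):=(-1)^{\#\{l\in F\,:\,l<i\}},\quad 0\le i\le m,$$

which alternate along $F$.

Recall that a sequence of functions $g_j$ is *totally positive* if all minors of $(g_j(x_i))$ are nonnegative whenever the points $x_i$ increase. The B-splines of any knot sequence have this property, and it passes to subsequences. Such a sequence is variation diminishing [10, ch. 5]. That is, $\sum_jd_jg_j$ has no more sign changes than $d$, and the sequence $(w,g_j)$ has no more sign changes than $w$. Zeros are ignored in these counts. In either statement, if the two counts agree and the result is not identically zero, then the first nonzero signs agree as well.

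When the knots are simple, for $0\le i\le m$ and $\nu\in\mathbb Z_k$ we let $M_{i,\nu}$ be the B-spline of order $k$ and integral one whose knots are $t_i,\dots,t_{i+k-1}$, with $t_{i+\nu}$ taken twice. We set

$$z_{i,\nu}(c):=\epsilon_i\,(\phi(s_c),M_{i,\nu}),\qquad\text{so that}\qquad |z_{i,\nu}(c)|\le\max_{|l-i|<k}\phi(|c_l|). \tag{3.12}$$

Part (a) of the next lemma is a nonlinear form of the checkerboard property of the inverse Gram matrix, which de Boor brought to this subject, see [4]. Part (b) says that the data on the two sides of $j$ move $z_{j,\nu}$ in opposite directions.

**Lemma 3.** *Let $c$ and $c'$ agree outside $F$, and put $u_i:=\epsilon_i(T_i(c')-T_i(c))$ for $i\in F$.*

*(a) If $u_i\ge0$ for all $i\in F$, then $\epsilon_i(c_i'-c_i)\ge0$ for all $i\in F$.*

*(b) Let the knots be simple and $0\le j\le m$. If $u_i\le0$ for $i<j$ and $u_i\ge0$ for $i\ge j$, then $z_{j,\nu}(c')\ge z_{j,\nu}(c)$ for all $\nu\in\mathbb Z_k$.*

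*Proof.* The coefficients on $F$ depend continuously on the moments, so we may assume that the inequalities for the $u_i$ are strict. The function $w=\phi(s_{c'})-\phi(s_c)$ has the same sign as $s_{c'-c}$. Thus it has at most $\#F-1$ sign changes.

In case (a), the sequence $((w,M_i):i\in F)$ has $\#F-1$ sign changes and begins with a positive term. The same must then be true of $(c_i'-c_i:i\in F)$.

For (b), double the knot $t_{j+\nu}$, and let $\tilde M_0,\dots,\tilde M_m$ be the resulting B-splines. Then $\tilde M_j=M_{j,\nu}$. By knot insertion [1], each $M_i$ is a convex combination of $\tilde M_i$ and $\tilde M_{i+1}$. Hence the sequence

$$M_0,\dots,M_{j-1},\,M_{j,\nu},\,M_j,\dots,M_{m-1}$$

is obtained from $(\tilde M_i)$ by a product of two nonnegative bidiagonal matrices, and so it is totally positive. Retain only $M_{j,\nu}$ and the $M_i$ with $i\in F$. If $\epsilon_j(w,M_{j,\nu})$ were negative, the integrals of $w$ against these $\#F+1$ functions would alternate strictly. This is one sign change too many. □

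We say that $c$ is *$F$-alternating* if it vanishes outside $F$ and $\epsilon_iT_i(c)\ge0$ for $i\in F$. In this case Lemma 3(a) gives $\epsilon_ic_i\ge0$, and therefore

$$c_i-c_{i-1}=\epsilon_iv_i(c),\qquad v_i(c):=|c_i|+|c_{i-1}|,\qquad 0\le i\le m. \tag{3.13}$$

For the rest of this section the knots $t_i$ are simple. We prepare for our theorem with three lemmas. The first bounds a coefficient by nearby quantities alone. The idea is that changing the number of B-splines by an odd amount reverses the influence of all the data beyond the change.

**Lemma 4.** *There is a constant $C$ with the following property. Let $c$ be $F$-alternating, $j\in F$ and $r>0$. Suppose that, for $|i-j|\le2k$,*

$$|T_i(c)|\le r\ \ (i\in F),\qquad \min\{\phi(v_i(c)),|z_{i,\nu}(c)|\}\le r\ \ (0\le i\le m,\ \nu\in\mathbb Z_k).$$

*Then $\phi(|c_j|)\le Cr$.*

*Proof.* We may assume that $\phi(|c_j|)>r$. Call $N_i$ *remote* if $i\in F$ and $|i-j|>2k$. We modify the family $\{N_i:i\in F\}$ to the right of $N_j$, distinguishing two cases.

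*Case 1: some $i\in F$ with $j<i\le j+2k$ has $\phi(|c_i|)\le r$.* We remove this one B-spline from the family.

*Case 2: there is no such $i$.* The hypothesis then gives

$$|z_{i,\nu}(c)|\le r\quad\text{whenever } j<i\le j+2k\text{ and } \{i-1,i\}\cap F\ne\emptyset. \tag{3.14}$$

If $j+1,\dots,j+k-1$ all belong to $F$, let $l=j$. Otherwise let $l$ be the least index $l\ge j$ with $l+1\notin F$. In both cases $l\in F$ and $l\le j+k-2$.

We double the knot $t_{l+k}$. The $N_i$ with $i\le l$ or $i\ge l+k$ remain B-splines of the new knot sequence. The B-splines between them are, up to normalization,

$$\tilde M_i:=M_{i,\,l+k-i},\qquad l<i\le\min\{l+k,m\}.$$

Each $N_i$ with $i\in F$ and $l<i<l+k$ is a combination of $\tilde M_i$ and $\tilde M_{i+1}$. We remove it from the family and include these two functions. With the first choice of $l$, we have replaced $k-1$ functions by $k$. With the second choice, $\tilde M_{l+1}$ has not yet been included, and we include it or not so as to make the total change in the number of functions odd. By (3.14), the integral of $\phi(s_c)$ against every newly included $\tilde M_i$ is at most $r$ in absolute value.

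We carry out the mirror image of this construction to the left of $N_j$. The two constructions do not interfere. Indeed, doubling a knot $\ge t_{j+k}$ preserves $N_j$ and all B-splines before it, while doubling a knot $\le t_j$ preserves $N_j$ and all B-splines after it.

We now have a family $\mathcal G$ of B-splines of a refined knot sequence. It contains $N_j$ and all remote B-splines. Expand $s_c$ in the refined basis, and let $W$ consist of the positions within distance $2k+1$ of that of $N_j$. The following statements hold.

(i) Every member of $\mathcal G$ which is not remote has its position in $W$, and its moment is at most $r$ in absolute value.

(ii) Every nonzero coefficient $a$ outside $\mathcal G$ comes from Case 1. Its position is in $W$ and $\phi(|a|)\le r$.

(iii) The number of members between $N_j$ and any remote B-spline has changed parity.

Changing the sign of $s_c$ if necessary, assume that $c_j>0$. Consider the signs which alternate along $\mathcal G$ and are positive at $N_j$. By (iii), every remote moment is zero or has the opposite sign. Replace the remote moments by zero, keeping the other moments on $\mathcal G$ and the coefficients outside $\mathcal G$. By Lemma 3(a), applied to the refined knots, the coefficient of $N_j$ does not decrease. By (i) and (ii), the new coefficient vector satisfies the hypothesis of Corollary 1. Hence $\phi(c_j)\le C_{4k+3}\,r$. □

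The second lemma rests on the fact that $\phi(s)s'$ is a derivative. It is a relative of the quadratic first integral of a null spline which is used in [19, 9]. For $l\ge0$ we define

$$P_l(c):=\frac1k\sum_{i=0}^{\min\{l,m\}}\ \sum_{\nu\in\mathbb Z_k}v_i(c)\,z_{i,\nu}(c). \tag{3.15}$$

**Lemma 5.** *If $c$ is $F$-alternating, then $|P_l(c)|\le2k\max_{|i-l|\le k}\Psi(c_i)$ for every $l\ge0$.*

*Proof.* Let $U_i$ be the B-spline of order $k-1$ and integral one with knots $t_i,\dots,t_{i+k-1}$. We have

$$s_c'=\sum_{i=0}^m(c_i-c_{i-1})U_i,\qquad U_i=\frac1k\sum_{\nu\in\mathbb Z_k}M_{i,\nu}.$$

The second identity is the degree raising formula, see [14]. It is the Peano kernel form of

$$[t_i,\dots,t_{i+k-1}]g'=\sum_{\nu\in\mathbb Z_k}[t_i,\dots,t_{i+k-1},t_{i+\nu}]g,$$

which follows by translating all the nodes of a divided difference and differentiating. Together with (3.13), these identities give

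$$P_l(c)=\int\phi(s_c)\sum_{i=0}^{\min\{l,m\}}(c_i-c_{i-1})U_i.$$

For $l\ge m$ this equals $\int(\Phi(s_c))'=0$.

Let $l<m$ and $A=\max_{|i-l|\le k}|c_i|$. Then $|s_c|\le A$ on $[t_{l+1},t_{l+k-1}]$. To the left of $t_{l+1}$ the sum equals $s_c'$, so this part of the integral is $\Phi(s_c(t_{l+1}))\in[0,\Psi(A)]$. To the right of $t_{l+1}$ at most $k-2$ terms remain. They vanish beyond $t_{l+k-1}$, and each contributes at most $2\Psi(A)$ in absolute value. □

We now play these two lemmas against each other. Lemma 5 bounds the sum (3.15), and Lemma 4 will force it to contain many large terms of one sign.

**Lemma 6.** *There are constants $\ell\in\mathbb N$ and $\eta>0$ with the following property. If $c$ is $F$-alternating, $A>0$, and*

$$|c_i|\le A,\qquad |T_i(c)|\le\eta\,\phi(A)\qquad\text{for all } i\in F\text{ with }|i-j|\le\ell,$$

*then $|c_j|\le A/2$.*

*Proof.* The function $\phi(A\,\cdot)/\phi(A)$ also satisfies (2.5), so we may assume that $A=\phi(A)=1$. Then, for every $\delta>0$, both $\phi(\delta)$ and $\phi^{-1}(\delta)$ have positive lower bounds depending only on $\delta$ and $K$. Lemma 4 therefore provides a number $\theta(\delta)>0$, depending only on $\delta$, $k$ and $K$, with this property:

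(∗) If $c'$ is $F$-alternating, $|c'_p|\ge\delta$, and $|T_i(c')|\le\theta(\delta)$ for all $i\in F$ with $|i-p|\le2k$, then $v_i(c')|z_{i,\nu}(c')|\ge\theta(\delta)$ for some $\nu$ and some $i$ with $|i-p|\le2k$.

We fix the constants in the following order. Let $\delta_0=\theta(1/2)/2$, and let $\delta_1>0$ be a constant lower bound for $\phi^{-1}(\delta_0)$. Put

$$\theta_1=\theta(\delta_1)/k,\qquad \delta_2=\theta_1/(4k),\qquad \theta_2=\theta(\delta_2)/k.$$

Choose an integer $R$ with $R\theta_2>2k+1$, and let $n=7kR$ and $\ell=n+3k$. Finally, choose $\eta$ smaller than $\theta(1/2)$, $\theta(\delta_1)$ and $\theta(\delta_2)$, and so small that

$$\zeta:=2nC_n\eta<\min\{1,\theta_1/2,\theta_2\},$$

where $C_n$ is the constant in Corollary 1.

Suppose that $|c_j|>1/2$. By (∗), $|z_{l,\nu_0}(c)|\ge\delta_0$ for some $\nu_0$ and some $l$ with $|l-j|\le2k$. Reflecting the real line and multiplying $c$ by $(-1)^{\#F-1}$ preserves the hypotheses, and turns $z_{i,\nu}$ into $-z_{m-i,k-1-\nu}$. We may therefore assume that $z_{l,\nu_0}(c)\ge\delta_0$.

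For $l\le p\le m$, let $c^p$ be the vector which vanishes outside $F$, has the same moments as $c$ on $F\cap[l,p)$, and has moments zero on the rest of $F$. Write $c^*=c^m$. These vectors are $F$-alternating, and Lemma 3(a) gives $|c_i^*|\le|c_i|$ for all $i$.

We apply Lemma 3(b) three times, comparing $c^*$ with $c$, with $0$ and with $c^i$. This gives

$$z_{l,\nu_0}(c^*)\ge\delta_0,\qquad z_{i,\nu}(c^*)\ge0\quad(i\le l), \tag{3.16}$$

$$z_{i,\nu}(c^*)\ge z_{i,\nu}(c^i)\ge-C_n\eta\quad(l<i\le\min\{l+n,m\}). \tag{3.17}$$

The last inequality follows from (3.12) and Corollary 1 with $W=\{l,\dots,i-1\}$.

Consider the terms $e_{i,\nu}:=v_i(c^*)z_{i,\nu}(c^*)/k$ of the sum $P_{l+n}(c^*)$. By (3.16) and (3.17), their negative parts add up to at most $\zeta$. In particular, any term of absolute value at least $\min\{\theta_1,\theta_2\}$ is positive.

By (3.16) and (3.12), there is a $p$ with $|p-l|<k$ and $|c_p^*|\ge\delta_1$. By (∗), some term with $|i-l|\le3k$ is at least $\theta_1$. It follows that

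$$P_p(c^*)\ge\theta_1-\zeta\ge\theta_1/2,\qquad l+3k\le p\le l+n.$$

Now take $p=l+3k+7kq$ with $q\in\mathbb Z_R$. By Lemma 5, some coefficient of $c^*$ within distance $k$ of $p$ is at least $\delta_2$ in absolute value. By (∗), some term with $|i-p|\le3k$ is at least $\theta_2$. These $R$ ranges of $i$ are disjoint and lie in $[l,l+n]$. Hence

$$P_{l+n}(c^*)\ge R\theta_2-\zeta>2k.$$

But $|c_i^*|\le1$ within distance $k$ of $l+n$, so this contradicts Lemma 5. □

**Theorem 1.** *There are constants $C$ and $\gamma\in(0,1)$ such that, for all simple knots, all nonempty $F\subseteq\mathbb Z_m$ and all $F$-alternating $c$,*

$$\phi(|c_p|)\le C\max_{i\in F}\gamma^{|p-i|}|T_i(c)|,\quad p\in\mathbb Z_m.$$

*Proof.* Assume that $c_p\ne0$. Let $\beta=(2/3)^{1/\ell}$, choose $j$ to maximize $\beta^{|j-p|}|c_j|$, and put $A=3|c_j|/2$. Then $|c_i|\le A$ for $|i-j|\le\ell$, while $|c_j|>A/2$. By Lemma 6, there is an $i\in F$ with $|i-j|\le\ell$ and $|T_i(c)|>\eta\,\phi(|c_j|)$.

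The second inequality in (2.5) implies that $\phi(a/K)\le\phi(a)/2$ for $a\ge0$. Hence $\phi(ua)\le2u^\alpha\phi(a)$ for $0<u\le1$, where $\alpha=1/\log_2K$. With $\gamma=\beta^\alpha$ we conclude that

$$\phi(|c_p|)\le\phi\big(\beta^{|j-p|}|c_j|\big)\le2\eta^{-1}\gamma^{|p-i|-\ell}\,|T_i(c)|.\qquad\square$$

## 4 Learning with any loss function: stability

We now remove the hypothesis of alternation. The set $F$ will be read off from the signs of $c$, and this is why we needed Theorem 1 for every subset. We use the convention $\operatorname{sign}(0)=0$.

**Theorem 2.** *There are constants $C$ and $\gamma\in(0,1)$ such that, for every knot sequence and every $c\in\mathbb R^m$,*

$$\phi(|c_p|)\le C\max_{i\in\mathbb Z_m}\gamma^{|p-i|}\operatorname{sign}(c_i)\,T_i(c),\quad p\in\mathbb Z_m. \tag{4.18}$$

*Proof.* For fixed $c$, the moments depend continuously on the knots, by dominated convergence. So we may assume that the knots are simple. The inequality is trivial if $c_p=0$, and it is unchanged when $c$ is replaced by $-c$. Thus we assume that $c_p>0$. It suffices to prove (4.18) with $r_i:=\max\{0,\operatorname{sign}(c_i)T_i(c)\}$ in place of $\operatorname{sign}(c_i)T_i(c)$.

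We construct a set $F$ and signs $\pi_i$ by working outwards from $p$. Put $p$ in $F$ and let $\pi_p=1$. For $i=p+1,p+2,\dots$ and for $i=p-1,p-2,\dots$ define, respectively,

$$\pi_i:=(-1)^{\#(F\cap[p,i))},\qquad \pi_i:=(-1)^{\#(F\cap(i,p])},$$

and put $i$ in $F$ exactly when $\pi_ic_i>0$. The signs $\pi_i$ alternate along $F$, and

$$\pi_iT_i(c)\le r_i\quad(i\in F),\qquad \pi_ic_i\le0\quad(i\notin F). \tag{4.19}$$

Next, we replace the nonzero coefficients outside $F$ by zero, one at a time. At each step we adjust the coefficients on $F$ so that the moments on $F$ do not change. We claim that the $p$-th coefficient never decreases.

Let $d$ be the change in the coefficient vector when $c_i$ is replaced, and let $F'=F\cup\{i\}$. Then $d$ vanishes outside $F'$, and $\pi_id_i>0$ by (4.19). Only one moment on $F'$ can change, so Lemma 3(a) applies to $F'$ with the two vectors in a suitable order. Hence the numbers $\epsilon_l(F')d_l$, $l\in F'$, are all nonnegative or all nonpositive. Since $\epsilon_p(F')\epsilon_i(F')=\pi_i$, we obtain $d_p\ge0$, as claimed.

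We have arrived at a vector which vanishes outside $F$ and has the moments of $c$ on $F$. Let $\hat c$ vanish outside $F$ and satisfy $T_i(\hat c)=\pi_ir_i$ for $i\in F$. By (4.19) and Lemma 3(a), $c_p\le\hat c_p$. One of $\pm\hat c$ is $F$-alternating, and Theorem 1 completes the proof. □

We can now answer the question raised in the introduction.

**Theorem 3.** *If $\phi$ satisfies (2.5), then there are constants $C$ and $\gamma\in(0,1)$, depending only on $k$ and $K$, with the following property. For every knot sequence, every $y\in\mathbb R^m$, all admissible losses and every strictly increasing $H$, any minimizer $f$ of (1.1) over $\mathcal L_\omega$, with the functionals (1.3), satisfies*

$$|f(x)|\le C\max_{j\in\mathbb Z_m}\gamma^{|i-j|}|y_j|\quad\text{for a.e. }x\in I_i,\ i\in\mathbb Z_m,$$

*and vanishes outside these intervals. In particular, $\|f\|_\infty\le C\max_j|y_j|$.*

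*Proof.* If $f\ne0$, Lemma 1 gives $f=\lambda\phi(s_c)$ and

$$\lambda\operatorname{sign}(c_j)T_j(c)=\operatorname{sign}(c_j)L_j(f)\le|y_j|,\quad j\in\mathbb Z_m.$$

Multiply (4.18) by $\lambda$ and use (2.7). □

We remark that the first inequality in (2.5) is necessary. Take two knots $0$ and $b$, each of multiplicity $k$. For $A>0$ let $w(x)=\phi(Ax/b)$ on $[0,b]$ and $w=0$ elsewhere, and choose $b$ so that $\int\omega(|w|)=1$. By (2.9), $w$ is the minimal norm interpolant of its own averages, which are at most $k\Phi(A)/A$. The conclusion of Theorem 3 thus forces $A\Phi'(A)\le Ck\,\Phi(A)$ for all $A>0$. Integrating this inequality, we obtain

$$2A\phi(2A)\le\Phi(4A)\le4^{Ck}\Phi(A)\le4^{Ck}A\phi(A).$$

We turn to the Hilbert space case $\phi(a)=a$, where the constants depend only on $k$. Here $T(c)=Gc$, with $G:=((M_i,N_j))$, and Shadrin's theorem is a bound for $G^{-1}$. Theorem 2 gives the following extension.

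**Corollary 2.** *If $\Delta$ is any nonnegative diagonal matrix and $F$ is any nonempty subset of $\mathbb Z_m$, then the inverse $(b_{ij})$ of the principal submatrix of $G+\Delta$ indexed by $F$ satisfies*

$$|b_{ij}|\le C\gamma^{|i-j|}\min\{1,h_j/h_i\},\quad i,j\in F. \tag{4.20}$$

*Proof.* The matrix $\operatorname{diag}(h_i)(G+\Delta)$ is symmetric and positive definite. So the inverse exists and $h_ib_{ij}=h_jb_{ji}$. If $c$ is its $j$-th column, extended by zero, then $\operatorname{sign}(c_l)(Gc)_l\le\delta_{lj}$ for all $l$. Theorem 2 gives $|b_{ij}|\le C\gamma^{|i-j|}$, and the symmetry relation gives the rest. □

Since $T$ is now linear, we can also compare two solutions. Let $f_y$ minimize $\sum_jq_j(y_j-L_j(f))+\|f\|_2^2$, where the $q_j:\mathbb R\to\mathbb R_+$ are convex. Then $f_y=s_c$ with $2h_jc_j\in\partial q_j(y_j-(Gc)_j)$. If $f_y-f_{y'}=s_d$, monotonicity of the subdifferential yields $\operatorname{sign}(d_j)(Gd)_j\le|y_j-y_j'|$. By Theorem 2,

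$$|f_y(x)-f_{y'}(x)|\le C\max_{j\in\mathbb Z_m}\gamma^{|i-j|}|y_j-y_j'|\quad\text{for a.e. }x\in I_i.$$

Thus the influence of an observation decays geometrically, at a rate which is independent of the loss and of the knots.

We may penalize the coefficients instead. Let $\rho_j:\mathbb R\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For locally integrable $f$, define $\Pi f:=s_c$, where $c$ minimizes

$$\|s_c\|_2^2-2(f,s_c)+\sum_{j\in\mathbb Z_m}\rho_j(c_j).$$

This includes ridge and lasso fits and least squares with nonnegative coefficients. It also includes the orthogonal projector onto the span of any subset of the B-splines. We write $\mathcal Mf(x)$ for the supremum of the means of $|f|$ over intervals containing $x$. When all $\rho_j$ vanish, the next result is due to Shadrin [19] and to Passenbrunner and Shadrin [17], and the use of a longest knot interval in the proof is taken from [17].

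**Theorem 4.** *There is a constant $C$, depending only on $k$, such that for all knots, all such penalties and all locally integrable $f$ and $g$,*

$$|\Pi f-\Pi g|\le C\,\mathcal M(f-g)\ \text{ a.e.},\qquad \|\Pi f-\Pi g\|_r\le C\|f-g\|_r,\quad 1\le r\le\infty.$$

*Proof.* The minimizer satisfies $2h_j(L_j(f)-(Gc)_j)\in\partial\rho_j(c_j)$. Write $\Pi f-\Pi g=s_d$, and let $F=\{j:d_j\ne0\}$, which we may assume to be nonempty. By monotonicity, there are numbers $\Delta_{jj}\ge0$ such that $L_j(f-g)=(Gd)_j+\Delta_{jj}d_j$ for $j\in F$. In the notation of Corollary 2,

$$d_i=\sum_{j\in F}b_{ij}L_j(f-g),\quad i\in F. \tag{4.21}$$

For this fixed matrix, (4.20) shows that the linear operator $u\mapsto\sum_{i,j\in F}b_{ij}L_j(u)N_i$ is bounded by a constant on both $\mathcal L^\infty$ and $\mathcal L^1$. The norm inequalities follow by interpolation.

Let $I_{ij}$ be the convex hull of $I_i\cup I_j$, and let $J=[t_l,t_{l+1}]$ be a longest knot interval in it. We claim that

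$$|b_{ij}|\le C\gamma^{|i-j|}h_j/|J|. \tag{4.22}$$

If $J$ lies in $I_i$ or in $I_j$, this follows from (4.20). Otherwise we may assume, after a reflection, that $j+k\le l<i$. The numbers $b_{qj}$ with $q\in F$, $q>l$, solve the principal subsystem indexed by these $q$, with right side

$$-\sum_{p\in F,\ l-k<p\le l}G_{qp}b_{pj}.$$

This expression vanishes for $q\ge l+k$. For the other $q$ it is bounded by $C\gamma^{l-j}h_j/|J|$, by (4.20) and because $J\subseteq I_p$. Applying Corollary 2 to the subsystem proves (4.22).

Finally, for $x\in I_i$ we have

$$h_j|L_j(f-g)|\le|I_{ij}|\,\mathcal M(f-g)(x)\le(|i-j|+k)\,|J|\,\mathcal M(f-g)(x).$$

Inserting this and (4.22) into (4.21) gives $|d_i|\le C\mathcal M(f-g)(x)$. The pointwise bound follows since $\sum_iN_i\le1$. □

One might expect a penalty to make an estimate only tamer, so that these results would follow from the case of interpolation. We close the section with an example which shows that this is false. Let

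$$a(z)=\sum_{l=0}^3a_lz^l:=\Big(\frac{10+9z}{19}\Big)^3,\qquad \mu:=\Big(\frac5{19}\Big)^3.$$

For a large $R$, put $X_i=[R^i,R^{i+1})$ and replace the B-splines by the step functions

$$N_j:=\sum_{l=0}^3a_l\mathbf 1_{X_{j-l}},\quad j\in\mathbb Z_m.$$

Define $h_j=\int N_j$, and then $M_j$, $L_j$, $s_c$ and $G$ as before. These windows are nonnegative and local, and their sum is at most one. They are totally positive, because the zeros of $a$ are negative.

Let $S$ be the shift $(Sc)_j=c_{j+1}$ on $\mathbb R^m$. The values of $s_c$ on $X_0,\dots,X_{m-1}$ form the vector $a(S)c$, and $\|a(S)^{-1}\|_\infty\le19^3$. Hence $\|s_c\|_\infty$ is comparable to $\|c\|_\infty$. The matrix $G$ is the banded Toeplitz matrix with symbol

$$G_R(z)=a(z)\,a\big(1/(Rz)\big)/a(1/R).$$

It tends to $a(S)$ in the $\infty$-norm as $R\to\infty$, uniformly in $m$. So, for large $R$, minimal norm interpolation in $\mathcal L^2$ satisfies $\|f\|_\infty\le2\cdot19^3\|y\|_\infty$ for every $m$.

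On the other hand, the minimizer of $\sum_jh_j(y_j-L_j(f))^2+\mu\|f\|_2^2$ is $s_c$, where $(G+\mu I)c=y$. The polynomial $a(z)+\mu$ has two zeros of modulus $\sqrt{75}/9<1$, and its third zero is $-5/3$. For large $R$, the polynomial $z^3(G_R(z)+\mu)$ therefore has five zeros in the open unit disc. The associated recurrence has a five-dimensional space of exponentially decaying solutions $(c_j:j\ge-3)$, and a nonzero one among them satisfies $c_{-3}=c_{-2}=c_{-1}=0$.

Truncate this solution to $\mathbb Z_m$. Then $y=(G+\mu I)c$ vanishes except for its last three entries, which are exponentially small. For these windows, then, regularization with the square loss makes $\|f\|_\infty/\|y\|_\infty$ grow *exponentially* in $m$.

## 5 Discussion

We have shown that the estimate (1.2), when it is learned from B-spline averages, is controlled pointwise by the nearby data. The bound is uniform over the knots, the admissible losses and the strength of the penalty. The proof combines total positivity with one further property of B-splines: their derivatives are built from functions $M_{i,\nu}$, each of which can be placed between two neighboring B-splines without destroying total positivity. This property survives the passage to a subset.

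Several questions remain. First, our constants are large, and we have not tried to find their true dependence on $k$. We also do not know whether the second inequality in (2.5) is needed for the bound $\|f\|_\infty\le C\|y\|_\infty$. In particular, we do not know whether the constant for $\mathcal L^p$ stays bounded as $p\to\infty$.

Second, Theorem 4 uses the linearity of $T$. A maximal inequality in other Orlicz spaces would be a step towards almost everywhere convergence of the estimates (1.2) as the observations become dense.

Finally, the example in section 4 shows that the shape of the windows matters. It would be useful to characterize the families of local averages for which (1.4) holds, since this would tell us which observations are safe to make before the loss has been chosen.
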